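\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\method}{\textup{\textsc{CutNewton}}}

\title{\textbf{Minimax Dynamic Regret on Every Graph\\ in Exp-Concave Online Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret charges a comparator for its variation along the time line. When the comparator also varies over locations, tasks, or seasons, its natural complexity is its total variation on a graph. For exp-concave losses in $\R^d$, Li et al.~\cite{Li} recently found the minimax regret on the line, where dimension costs a factor $d^{1/3}$. We determine the minimax regret on every weighted graph and for every sequence of visited vertices. With variation budget $P$, it equals, up to logarithmic factors,
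\[
\max\Bigl\{\sum_i\min\{d,\,r_i\sqrt{\mu(S_i)}\}\ :\ S_i\text{ disjoint},\ r_i\in[0,1],\ \sum_ir_i\,\partial(S_i)\le P\Bigr\},
\]
where $\mu(S)$ counts the visits to a vertex set $S$ and $\partial(S)$ is its cut weight. A deterministic proper learner attains this value without knowing $P$ or the future visits. After polynomial-time preprocessing, it uses one gradient per round, needs only Euclidean projections, and runs in time near-linear in the horizon. The formula recovers the frontier on the line and shows that on a square grid dimension has only an additive cost. For worst-case visits it reduces to the weights of a Gomory--Hu tree. It also gives the minimax rate of total-variation denoising with bounded observations on every graph.
\end{abstract}

\section{Introduction}\label{sec:intro}
Demand forecasters, recommenders, and sensor networks make sequential decisions whose best value differs from one situation to the next. Online convex optimization (OCO) models these differences by a comparator sequence that is charged for its path length~\cite{Zinkevich}. Path length expresses one belief, that consecutive rounds are alike. Often more is known: neighboring sensors agree, friends have similar tastes, and this Monday resembles last Monday. Such beliefs form a graph $\cG=(V,\omega)$ with edge weights $\omega$. Round $t$ takes place at a vertex $v_t$, a comparator assigns a decision $u_v$ to every vertex, and the learner's decisions $w_t$ are judged by
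\begin{equation}\label{eq:regret}
\Reg_T(u)=\sum_{t=1}^T\bigl[f_t(w_t)-f_t(u_{v_t})\bigr],
\qquad
P(u)=\sum_{\{v,v'\}}\omega_{vv'}\|u_v-u_{v'}\|_2 .
\end{equation}
Ordinary dynamic regret is the case of a unit-weight path with $v_t=t$.

That case is now understood for exp-concave losses. After a sequence of improvements~\cite{BabyWang,ZZS,WangSwitch,WangInterval}, Li et al.~\cite{Li} showed that for $T\gtrsim d^2$ the minimax regret is
\begin{equation}\label{eq:line}
\widetilde\Theta\bigl(d+\min\{F(P),T\}\bigr),
\qquad
F(P)=\min\bigl\{d^{1/3}T^{1/3}P^{2/3},\sqrt{TP}\bigr\}.
\end{equation}
Both halves of their proof rely on the line. The learner restarts on time intervals. The adversary hides independent $d$-dimensional problems in intervals, which are cheap to isolate because each has at most two boundary edges. On another graph, large sets may be expensive to isolate, the cheap sets may overlap in complicated ways, and the visits may jump between them.

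\begin{quote}
\textbf{Question.} \emph{How does the graph on which the comparator varies determine the minimax regret, and what becomes of the cost of dimension?}
\end{quote}

\paragraph{An answer for every graph.}
Let $\mu(S)$ be the number of rounds spent in $S\subseteq V$, and let $\partial(S)$ be the total weight of the edges leaving $S$. A static problem of radius $r$ placed on $S$ forces regret of order $\min\{d,r\sqrt{\mu(S)}\}$ and uses variation $r\,\partial(S)$. We prove that the best disjoint packing of such problems gives the minimax regret:
\begin{equation}\label{eq:phi-intro}
\Phi(P)=\max\Bigl\{\sum_i\min\{d,\,r_i\sqrt{\mu(S_i)}\}\ :\ S_i\text{ disjoint},\ r_i\in[0,1],\ \sum_ir_i\,\partial(S_i)\le P\Bigr\}.
\end{equation}
The statement holds up to logarithmic factors for all weights, visit sequences, dimensions, and budgets (Corollary~\ref{cor:minimax}). It extends to variation measured by $\|u_v-u_{v'}\|_2^p$ for any $p\in[0,1]$, which includes the graph version of switching regret. Table~\ref{tab:comparison} places the result among earlier ones.

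\begin{table}[t]
\centering
\caption{Rates for variation budget $P\le T$, without logarithmic factors. The first three rows have unit weights and one visit per vertex, and the third assumes $T\gtrsim d^2$. For denoising, the rate is the total squared error.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Graphs & Problem & Upper bound & Matching lower bound\\
\midrule
\cite{Padilla} & connected & scalar denoising & $1+T^{1/3}P^{2/3}$ & bounded-degree trees\\
\cite{HR,SWT} & square grid & scalar denoising & $1+P$ & square grid\\
\cite{Li} & path, in order & exp-concave OCO & $d+F(P)$ & path\\
\midrule
\textbf{This paper} & all, in any order & both & $\Phi(P)$ & every graph\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{An efficient learner.}
Our learner, \method{}, expands the comparator along a hierarchy of cuts taken from oblivious routing. It learns large coefficients by restarting a Newton method and small ones by first-order methods. The main step is a coupling of the two under which a small coefficient costs its norm, with no dimension factor, where a direct combination would pay its squared norm. Only a few coefficients need to be coupled individually, so a round takes $\widetilde O(d^4)$ operations (Theorem~\ref{thm:upper}).

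\paragraph{The lower bound and its consequences.}
Every packing in \eqref{eq:phi-intro} yields a hard instance (Theorem~\ref{thm:lower}), so minimax rates follow from elementary facts about cuts. For a connected bounded-degree network of $m$ sites observed over at least $m$ time steps, the movement term $F(P)$ becomes $F(P/m)+P$, whatever the topology (Corollary~\ref{cor:spacetime}). On a square grid the factor $d^{1/3}$ disappears. If the adversary also chooses the visits, the graph matters only through its Gomory--Hu weights (Corollary~\ref{cor:gh}).

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:upper} describes the learner and its guarantee. Section~\ref{sec:lower} gives the lower bound and evaluates the frontier, and Section~\ref{sec:discussion} lists open problems. Appendix~\ref{app:prelim} states the results we quote, and Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

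\section{Related work}\label{sec:related}

\paragraph{Dynamic regret for curved losses.}
Baby and Wang~\cite{BabyWang} obtained the rate $T^{1/3}P^{2/3}$ for exp-concave losses. For Euclidean path length, its dimension factor fell to $d$ in~\cite{ZZS}, to $d^{2/3}$ in~\cite{WangSwitch,WangInterval}, and to the optimal $d^{1/3}$ in~\cite{Li}. The last paper is the closest to this one, and we reuse its surrogate lemma and its coordinate losses. Zhang et al.~\cite{Portfolios} study powers $p\in[0,1]$ of the step lengths in portfolio selection. All of these results measure variation between consecutive rounds.

\paragraph{Total variation on graphs.}
For scalar signals under independent noise, near-optimal denoising rates are known on grids~\cite{HR,SWT}, and H\"utter and Rigollet~\cite{HR} give upper bounds for several other graph families. Padilla et al.~\cite{Padilla} use depth-first search to transfer the rate of the line to every connected graph, and show that it is optimal on bounded-degree trees. Chatterjee and Goswami~\cite{CG} treat online prediction on lattices with stochastic noise. The vector-valued penalty in \eqref{eq:regret} is that of the network lasso~\cite{Hallac}. We know of no earlier rate that is tight on every graph, even for scalar denoising.

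\paragraph{Online learning on graphs.}
Online vertex labeling has mistake bounds based on path embeddings~\cite{HLP} and random spanning trees~\cite{CGVZ}. The latter are nearly optimal in terms of a resistance-weighted cut size. Online multitask learning commonly uses a quadratic Laplacian penalty~\cite{CCG}. These guarantees concern binary labels or ellipsoidal comparator classes.

\paragraph{Hierarchies, sparse expansions, and filtering.}
The hierarchies we use were introduced by R\"acke~\cite{Racke}, and we quote the construction of Harrelson, Hildrum, and Rao~\cite{HHR}. Our choice of representatives for their clusters follows standard arguments for $0$-extension and Lipschitz extension~\cite{CKR,LeeNaor}. Zhang, Cutkosky, and Paschalidis~\cite{ZCP} obtain dynamic regret for convex losses by running comparator-adaptive learners~\cite{MO} on Haar coefficients, and our first-order component follows that idea. We also use the online Newton step (ONS)~\cite{HAK}, aggregation over tree prunings~\cite{HS}, and a variant of the constraint reduction of Cutkosky and Orabona~\cite{CO}. The affine dependence of a filter on unknown offsets underlies two-stage Kalman filtering~\cite{Friedland}, and Hall and Willett~\cite{HW} use it to learn dynamics online.

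\section{Problem setup}\label{sec:setup}
The learner knows the horizon $T$ and a connected undirected graph $\cG=(V,\omega)$ with $n\ge2$ vertices and positive edge weights. A disconnected graph can be treated one component at a time. In round $t$, a vertex $v_t$ is announced, the learner picks $w_t\in\cW$, and then $f_t$ is revealed. Vertices may be visited many times or never. All unmarked norms are Euclidean.

\begin{assumption}[Domain and losses]\label{ass:model}
The set $\cW\subset\R^d$ is compact and convex, contains $0$, and has diameter at most one. Each $f_t$ is differentiable and $\eta$-exp-concave on $\cW$, with gradients of norm at most $G$.
\end{assumption}

Translation and scaling bring any compact convex domain to this form. We set
\[
\gamma=\min\Bigl\{\frac\eta2,\frac1{4G}\Bigr\},\qquad
\bar d=\min\{d,\sqrt T\},\qquad
\Lambda=\log(2nT),\qquad
\phi(x)=x-\frac{x^2}2 .
\]
The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$, and $C,c>0$ are universal constants. Costs are counted in real arithmetic, including square roots and exponentials. Calls to the Euclidean projection $\Pi_\cW$ are counted separately.

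For $p\in[0,1]$, with the convention $0^0=0$, the variation of $u:V\to\cW$ is
\[
P_p(u)=\sum_{\{v,v'\}}\omega_{vv'}\|u_v-u_{v'}\|^p .
\]
Write $\mu(S)=|\{t:v_t\in S\}|$ and $\partial(S)=\sum_{v\in S,\,v'\notin S}\omega_{vv'}$. A \emph{packing} is a family of disjoint sets $S_i\subseteq V$ with radii $r_i\in[0,1]$. Its \emph{cost} and \emph{value} are
\[
\sum_ir_i^p\,\partial(S_i)
\qquad\text{and}\qquad
\sum_i\min\{d,\,r_i\sqrt{\mu(S_i)}\}.
\]
Let $\Phi_p(P)$ be the largest value of a packing of cost at most $P$, and put $\Phi=\Phi_1$. The set $V$ with radius one costs nothing, so $\Phi_p(P)\ge\bar d\ge1$.

\section{Algorithm and upper bounds}\label{sec:upper}
We first turn the graph into a binary tree of regions. We then define the learner that runs inside a region, combine the regions, and state the guarantee.

\subsection{A hierarchy of cuts}\label{sec:hierarchy}
A \emph{hierarchy} is a family of nonempty subsets of $V$, called clusters, that contains $V$ and all singletons and in which any two clusters are nested or disjoint. The clusters form a rooted tree with fewer than $2n$ nodes, and $S^+$ denotes the parent of $S$. The \emph{height} $h$ is the largest number of clusters that contain one vertex.

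The hierarchy has \emph{quality} $\alpha\ge1$ if the following holds. Whenever demands $x_{vv'}\ge0$ between pairs of vertices satisfy
\begin{equation}\label{eq:demands}
\sum_{v\in S,\,v'\notin S}x_{vv'}\le\partial(S)\qquad\text{for every cluster }S,
\end{equation}
they can be routed simultaneously in $\cG$ as a fractional flow with at most $\alpha\omega_e$ units on each edge $e$. We fix a hierarchy with $h=O(\log n)$ and $\alpha=O(\log^2n\log\log n)$, as provided by Theorem~\ref{thm:hhr}.

By Kraft's inequality, the children of each cluster have a binary prefix code in which $S$ gets a word of length $\lceil\log_2(|S^+|/|S|)\rceil$. Concatenating the words from the root gives every cluster an \emph{address} of length at most $h+\log_2n$. A \emph{region} is a prefix $R$ of the address of a singleton, and it contains the vertices whose addresses begin with $R$. A cluster is \emph{below} $R$ if its address strictly extends $R$.

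\subsection{Coupled local learners}\label{sec:local}
As in~\cite{Li}, all components share one surrogate, built from the gradient at the final prediction:
\begin{equation}\label{eq:surrogate}
\ell_t(w)=-\phi\bigl(\gamma\ip{\nabla f_t(w_t)}{w_t-w}\bigr).
\end{equation}

For a cluster $S$ and an integer $0\le i\le\log_2T$, the \emph{block} $j=(S,i)$ consists of the visits to $S$ numbered $2^i,\dots,2^{i+1}-1$. It has at most $n_j=2^i$ rounds. Let $\chi_{t,j}\in\{0,1\}$ indicate that round $t$ lies in block $j$, which is known once $v_t$ is announced. There are at most $2nT$ blocks, and each round lies in at most $h$ of them. Block $j$ has the potential
\[
\Psi_j(\theta,Q)=\frac1{2nT}\exp\Bigl(\sqrt{1+\|\theta\|^2/n_j}-2Q/n_j\Bigr),\qquad\theta\in\R^d,\quad Q\ge0 .
\]

A local learner (Algorithm~\ref{alg:local}) belongs to a region $R$ and has a parameter $B\ge1$. It runs on the rounds whose vertex lies in $R$ and uses the blocks of the clusters below $R$. Its state has three parts:
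\begin{itemize}
\item a Newton state $(m,A)$ for the part of the comparator common to the whole region;
\item for each block, a first-order state $(\theta_j,Q_j)$ that predicts an offset, and a matrix $M_j$ that records how this offset affects the Newton state;
\item one vector $\widehat\zeta$ that estimates the combined effect of all offsets not recorded in the matrices $M_j$.
\end{itemize}

The learner forms an unconstrained point $z$ and outputs $w=\Pi_\cW(z)$. To account for the projection, it corrects the vector $a^\circ=\nabla\ell_t(w)/4$. If $z=w$, then $a=a^\circ$. Otherwise, with $\rho=\|z-w\|$ and $\nu=(z-w)/\rho$,
\begin{equation}\label{eq:correction}
a=a^\circ-\kappa\ip{a^\circ}{\nu}\nu,\qquad
\kappa=\begin{cases}1,&\ip{a^\circ}{\nu}\le0,\\ \rho/(1+\rho),&\ip{a^\circ}{\nu}>0.\end{cases}
\end{equation}

\begin{algorithm}[htbp]
\caption{The local learner of region $R$ with parameter $B$}
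\label{alg:local}
\begin{algorithmic}[1]
\State Set $A=\bar d\,I$, set $m,\widehat\zeta$ and all $\theta_j,Q_j,M_j$ to zero, and leave all blocks unmarked
\For{each round $t$ with $v_t$ in $R$}
\State $\widehat\delta_j\gets\nabla_\theta\Psi_j(\theta_j,Q_j)$ and $z\gets m+\widehat\zeta+\sum_j(\chi_{t,j}I+M_j)\widehat\delta_j$
\State Output $w=\Pi_\cW(z)$, receive $\ell_t$, and compute $a$ by \eqref{eq:correction}
\State $q\gets a^\top A^{-1}a$,\quad $b\gets A^{-1}a/(1+q)$,\quad $g_j\gets(\chi_{t,j}I+M_j)^\top a$
\State Mark each block whose rounds so far, including this one, have total $q$ above $1/d$
\State $\theta_j\gets\theta_j-g_j$ and $Q_j\gets Q_j+\|g_j\|^2$; if $j$ is marked, $M_j\gets M_j-bg_j^\top$
\State $m\gets m-(1+\ip{a}{m-z})\,b$
\State $\zeta'\gets\widehat\zeta-(B/d)A^{-1}a$, scaled down if necessary so that $\|\zeta'\|_A\le B/\sqrt d$
\State $\widehat\zeta\gets(I-ba^\top)\zeta'$ and $A\gets A+aa^\top$
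\EndFor
\end{algorithmic}
\end{algorithm}

Finally, each region has a master that runs exponential weights on $\ell_t$, with rate $1/2$ and a uniform prior, on the rounds in that region. Its experts are the local learners of the region, one for each power of two $B\in[1,16n\sqrt T]$. If the region has children, one more expert copies the master of the child containing $v_t$. The learner \method{} plays the weighted mean formed by the root's master.

\subsection{Regret and computational guarantees}
The learner has no parameter that depends on the comparator, the exponent $p$, or the visit counts.

\begin{theorem}[Regret on every graph]\label{thm:upper}
Under Assumption~\ref{ass:model}, \method{} is proper. For every sequence of vertices and losses, every $u:V\to\cW$, and every $p\in[0,1]$,
\[
\Reg_T(u)\le\frac{C\alpha\Lambda^2}{\gamma}\,\Phi_p\bigl(P_p(u)\bigr),
\qquad\alpha=O(\log^2n\log\log n).
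\]
After polynomial-time preprocessing of $\cG$, each round uses one gradient, $O(\Lambda^2)$ Euclidean projections, and $O(d^4\Lambda^4)$ further operations.
\end{theorem}

On the path, this attains all of \eqref{eq:line} with a single gradient per round, which Li et al.\ left open, and it avoids Mahalanobis projections onto $\cW$. Their learner has smaller logarithmic factors, less memory, and a lower power of $d$ in its arithmetic cost.

\subsection{Why packings govern the regret}
The hierarchy writes every comparator as $u_v=\sum_{S\ni v}\delta_S$ with $\sum_S\partial(S)\|\delta_S\|^p\le64\alpha P_p(u)$ (Lemma~\ref{lem:coefficients}). Put $\beta_S=\|\delta_S\|\sqrt{\mu(S)}$. The clusters at one depth, with radii $\|\delta_S\|$, form a packing of value $\sum_S\min\{d,\beta_S\}$. It is therefore enough to pay about $\min\{d,\beta_S\}$ for each coefficient.

A coefficient with $\beta_S>d$ pays for a fresh Newton state, and the masters select such restarts. The difficult range is $1\ll\beta_S\le d$. A restart is too expensive there. A first-order learner has the right cost $\beta_S$, but simply adding its output to ONS introduces an error term of order $\beta_S^2$ into the second-order analysis.

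To remove this term, we compare with a Newton learner that is told the true offsets. Its prediction is affine in them, so competing with it is a linear problem with gradients $g_j$. A least-squares identity shows that these gradients have total squared norm $O(n_j)$, even though they remain nonzero after the block ends (Lemma~\ref{lem:blocks}).

Updating every old block in every round would take quadratic time. However, the leverages $q$ sum to $O(d\Lambda)$, so only $\widetilde O(d^2)$ blocks are ever marked. The unmarked blocks together move the Newton state by at most $B/\sqrt d$ in its own norm. One projected-gradient learner tracks this movement with regret $O(B\Lambda)$ (Lemma~\ref{lem:pool}).

\section{Lower bounds and minimax optimality}\label{sec:lower}

\subsection{Every packing is hard}
We place the hidden-sign experiment of~\cite{Li} on each set of a packing, with a number of active coordinates matched to its radius and visit count. The resulting bound holds even if the learner knows all visits in advance.

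\begin{theorem}[Packing lower bound]\label{thm:lower}
Let $\cW=\{w\in\R^d:\|w\|\le1/2\}$, and allow only the losses $\frac12(w_k-y)^2$ with $k\in[d]$ and $y\in\{-1,1\}$. Fix any graph, any $v_1,\dots,v_T$, any $p\in[0,1]$, and any $P\ge0$. For every randomized learner there are losses and a comparator with $P_p(u)\le P$ such that $\E\Reg_T(u)\ge c\,\Phi_p(P)$.
\end{theorem}

\subsection{The minimax frontier}
These losses satisfy Assumption~\ref{ass:model} with $G=3/2$ and $\eta=4/9$, so the two theorems match.

\begin{corollary}[Minimax regret on every graph]\label{cor:minimax}
Take $G=3/2$, $\eta=4/9$, and the worst case over domains and losses satisfying Assumption~\ref{ass:model}. For every graph, visit sequence, $d\ge1$, $p\in[0,1]$, and $P\ge0$, the minimax regret against comparators with $P_p(u)\le P$ is
\[
\boxed{\widetilde\Theta\bigl(\Phi_p(P)\bigr).}
\]
\end{corollary}

We now evaluate the frontier for $p=1$. If all edge weights are at least one, Lemma~\ref{lem:holder} gives $\Phi(P)\le\bar d+F(P)$. Thus the line is the hardest such graph, whatever the visits. The next result shows how much easier a network observed over time is.

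\begin{corollary}[Networks over time]\label{cor:spacetime}
Let $H$ be a connected graph with $m$ vertices and maximum degree $\Delta$. Let $\cG$ be the Cartesian product of $H$ with a path on $N\ge m$ vertices, with unit weights. If each of the $T=mN$ vertices is visited once, then, up to factors depending only on $\Delta$,
\[
\Phi(P)\asymp\min\bigl\{T,\ \bar d+F(P/m)+P\bigr\}.
\]
For $m=1$ this gives \eqref{eq:line}. For $m=N$, which includes the square grid, $\Phi(P)\asymp\min\{T,\bar d+P\}$.
\end{corollary}

In multitask learning the adversary decides how often each vertex appears. The optimization over packings then has a closed form that can be computed with $n-1$ maximum flows.

\begin{corollary}[Worst-case visits]\label{cor:gh}
Let $\kappa_2\le\dots\le\kappa_n$ be the edge weights of a Gomory--Hu tree of $\cG$. The maximum of $\Phi(P)$ over visit sequences of length $T$ is within universal constants of
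\begin{equation}\label{eq:gh}
\Gamma=\max_{1\le k\le\min\{n,T\}}\min\Bigl\{dk,\ \sqrt{kT},\ \frac{P}{\kappa_k}\sqrt{\frac Tk}\Bigr\},
\end{equation}
where the third term is omitted for $k=1$. Hence the minimax regret under adversarial visits is $\widetilde\Theta(\Gamma)$.
\end{corollary}

The hard instances are well-specified regression problems, which yields a statistical consequence.

\begin{corollary}[Denoising on every graph]\label{cor:denoise}
Suppose that we observe independent $y_v\in[-1,1]$, one per vertex, with unknown means $u_v\in[-1/2,1/2]$ satisfying $P_1(u)\le P$. The minimax value of $\E\sum_v(\widehat u_v-u_v)^2$ is $\widetilde\Theta(k^*)$, where $k^*$ is the largest number of disjoint nonempty sets with $\sum_i\partial(S_i)/\sqrt{|S_i|}\le P$.
\end{corollary}

\begin{remark}[A logarithm is necessary]\label{rem:log}
Take $d=P=1$ and a unit-weight path with $n=2^T$ vertices. Draw fair labels and choose the visits by binary search, so that some threshold function with values $\pm1/2$ agrees in sign with every label. This comparator has loss $1/8$ per round, while any learner has expected loss at least $1/2$. Since $\Phi(1)\le1+T^{1/3}$, a learner that does not know the visits must sometimes exceed $\Phi$ by a factor $\Omega(\log^{2/3}n)$.
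\end{remark}

\section{Discussion and conclusion}\label{sec:discussion}
On every graph, the hardest comparators are, up to logarithms, disjoint static problems. Dimension multiplies the cost of movement only when many heavily visited sets can be cut off cheaply. The line has many such sets and the square grid does not.

Three questions remain. The best power of $\log n$ lies between those of Remark~\ref{rem:log} and Theorem~\ref{thm:upper}. The cost $d^4$ per round and the memory, which grows with the number of visited clusters, may be reducible. Finally, our argument uses undirected routing, and we do not know the frontier for one-sided variation on directed graphs.

\appendix
\section{Preliminaries}\label{app:prelim}

\subsection{Exp-concavity}
A function $f$ is $\eta$-exp-concave if $e^{-\eta f}$ is concave. The following is Lemma~B.1 of~\cite{Li} in our normalization. Its first assertion goes back to~\cite{HAK}.

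\begin{lemma}\label{lem:surrogate}
Let $f$ satisfy Assumption~\ref{ass:model}, let $w\in\cW$, and put $a=\gamma\nabla f(w)$. Then $\gamma[f(w)-f(x)]\le\phi(\ip a{w-x})$ for all $x\in\cW$, and $x\mapsto-\phi(\ip a{w-x})$ is $1/2$-exp-concave on $\cW$.
\end{lemma}

The surrogate \eqref{eq:surrogate} vanishes at $w_t$ and has gradients of norm at most one on $\cW$. Apply the lemma to $f_t$, and then to $\ell_t$ with $\eta=1/2$ and $G=1$. For all $w,x\in\cW$, this gives
\begin{equation}\label{eq:two-surrogates}
\gamma[f_t(w_t)-f_t(x)]\le\ell_t(w_t)-\ell_t(x),
\qquad
\ell_t(w)-\ell_t(x)\le4\phi\bigl(\ip{\nabla\ell_t(w)/4}{w-x}\bigr).
\end{equation}
We also use the standard bound for exponential weights. On $1/2$-exp-concave losses, with rate $1/2$ and a uniform prior on $k$ experts, the weighted mean has regret at most $2\log k$ to each expert.

\subsection{Two facts about cuts}
\begin{theorem}[Harrelson, Hildrum, and Rao~\cite{HHR}]\label{thm:hhr}
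For every connected weighted graph on $n$ vertices, a hierarchy of height $O(\log n)$ and quality $O(\log^2n\log\log n)$, as defined in Section~\ref{sec:hierarchy}, can be constructed in polynomial time.
\end{theorem}

\begin{theorem}[Gomory and Hu~\cite{GH}]\label{thm:gomoryhu}
Every connected weighted graph has a weighted tree on the same vertices with two properties. The minimum weight of a cut separating two vertices equals the smallest weight on their tree path. Each tree edge has weight $\partial(S)$, where $S$ is one side of that edge.
\end{theorem}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Useful lemmas}
We analyze one local learner first and the hierarchy afterwards. Until Lemma~\ref{lem:local}, we number the rounds of that learner consecutively. A subscript $t$ on a state variable denotes its value at the start of round $t$.

\subsubsection{Feasibility and least squares}
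The correction \eqref{eq:correction} lets us analyze $z$ in place of $w$, however far $z$ lies from the domain.

\begin{lemma}[Feasibility correction]\label{lem:correction}
In each round, $\|a\|\le1/4$ and $\ell_t(w)-\ell_t(x)\le4\phi(\ip a{z-x})$ for all $x\in\cW$.
\end{lemma}

\begin{proof}
The correction shrinks one orthogonal component of $a^\circ$, so $\|a\|\le\|a^\circ\|\le1/4$. If $z=w$, the claim is \eqref{eq:two-surrogates}. Otherwise, the projection property and the diameter bound give $s=\ip\nu{w-x}\in[0,1]$, and
\[
\ip a{z-x}-\ip{a^\circ}{w-x}=\ip{a^\circ}\nu\bigl(\rho-\kappa(\rho+s)\bigr).
\]
The right side equals $-\ip{a^\circ}\nu s$ in the first case of \eqref{eq:correction} and $\ip{a^\circ}\nu\rho(1-s)/(1+\rho)$ in the second. Both lie in $[0,1/4]$. Hence $\ip{a^\circ}{w-x}\le\ip a{z-x}\le1/2$. Since $\phi$ increases on $(-\infty,1]$, the claim follows from \eqref{eq:two-surrogates}.
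\end{proof}

\begin{lemma}[Least-squares identity]\label{lem:identity}
For all $x\in\R^d$ and $s\in\R$,
\begin{equation}\label{eq:identity}
\|x\|_{A_t}^2+(s+\ip{a_t}x)^2=\|x+sb_t\|_{A_{t+1}}^2+\frac{s^2}{1+q_t}.
\end{equation}
Moreover, $q_t\le1$ and $\sum_tq_t\le2\Lambda\bar d$.
\end{lemma}

\begin{proof}
Expand the right side of \eqref{eq:identity}, using $A_{t+1}b_t=a_t$ and $\ip{a_t}{b_t}=q_t/(1+q_t)$. Since $A_t\succeq\bar d\,I$, we have $q_t\le1/\bar d\le1$. This proves the last claim when $\bar d=\sqrt T$. When $\bar d=d$, the determinant lemma gives
\[
\sum_tq_t\le2\sum_t\log\frac{\det A_{t+1}}{\det A_t}\le2d\log(1+T).\qedhere
\]
\end{proof}

\subsubsection{Block learners and the pooled correction}
Fix offsets $\delta_j\in\R^d$, one for each block of the local learner, such that
\begin{equation}\label{eq:budget}
\|\delta_j\|\le1,\qquad\sum_j\sqrt{n_j}\,\|\delta_j\|\le B .
\end{equation}

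\begin{lemma}[Block regret]\label{lem:blocks}
Every block satisfies $\sum_t\|g_{t,j}\|^2\le n_j/8$. Moreover,
\[
\sum_j\sum_t\ip{g_{t,j}}{\widehat\delta_{t,j}-\delta_j}\le3+2\Lambda B .
\]
\end{lemma}

\begin{proof}
Before block $j$ is marked, $M_{t,j}=0$ and $g_{t,j}=\chi_{t,j}a_t$. From the round in which it is marked, apply \eqref{eq:identity} with $x=-M_{t,j}y$ and $s=\ip{g_{t,j}}y$, for any $y\in\R^d$. Then $s+\ip{a_t}x=\chi_{t,j}\ip{a_t}y$ and $x+sb_t=-M_{t+1,j}y$, so
\[
\frac{\ip{g_{t,j}}y^2}{1+q_t}=\chi_{t,j}\ip{a_t}y^2+\|M_{t,j}y\|_{A_t}^2-\|M_{t+1,j}y\|_{A_{t+1}}^2 .
\]
Sum over these rounds and over an orthonormal basis of vectors $y$. The last two terms telescope from $M_j=0$. Together with the unmarked rounds, this gives $\sum_t\|g_{t,j}\|^2\le2\sum_t\chi_{t,j}\|a_t\|^2\le n_j/8$.

The function $\psi(\theta)=\sqrt{1+\|\theta\|^2/n_j}$ has $\|\nabla\psi\|\le n_j^{-1/2}$ and $\nabla^2\psi\preceq I/n_j$. Put $\tau=\ip{\nabla\psi(\theta_{t,j})}{g_{t,j}}$, so that $\tau^2\le\|g_{t,j}\|^2/n_j\le1/8$. In round $t$, the exponent of $\Psi_j$ changes by at most
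\[
-\tau+\frac{\|g_{t,j}\|^2}{2n_j}-\frac{2\|g_{t,j}\|^2}{n_j}\le-\tau-\tau^2 .
\]
Since $e^{-\tau-\tau^2}\le1-\tau$ for $|\tau|\le1/2$, the potential changes by at most $-\ip{g_{t,j}}{\widehat\delta_{t,j}}$.

Let $\epsilon=1/(2nT)$, let $\theta=-\sum_tg_{t,j}$ be the final state, and put $\beta=\sqrt{n_j}\|\delta_j\|\le\sqrt T$. The potential starts at $e\epsilon$. Because $Q_j\le n_j/8$, it ends above $\epsilon\exp(\|\theta\|/\sqrt{n_j}-1)$. Therefore
\[
\sum_t\ip{g_{t,j}}{\widehat\delta_{t,j}-\delta_j}
\le e\epsilon+\sup_{x\in\R}\bigl(\beta x-\epsilon e^{x-1}\bigr)
=e\epsilon+\beta\log\frac\beta\epsilon\le e\epsilon+2\Lambda\beta ,
\]
with $0\log0=0$. Sum over the at most $2nT$ blocks.
\end{proof}

Let $U_t$ be the set of blocks that contain round $t$ and remain unmarked in that round. Their offsets are not recorded in the matrices $M_j$. We collect their effect in the sequence
\begin{equation}\label{eq:zeta}
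\zeta_1=0,\qquad\zeta_{t+1}=(I-b_ta_t^\top)\zeta_t-b_t\sum_{j\in U_t}\ip{a_t}{\delta_j}.
\end{equation}

\begin{lemma}[Pooled correction]\label{lem:pool}
We have $\sum_t\ip{a_t}{\widehat\zeta_t-\zeta_t}\le(2+\Lambda)B$.
\end{lemma}

\begin{proof}
Taking $s=-\ip{a_t}x$ in \eqref{eq:identity} gives $\|(I-b_ta_t^\top)x\|_{A_{t+1}}\le\|x\|_{A_t}$. Taking $x=0$ and $s=1$ gives $\|b_t\|_{A_{t+1}}^2\le q_t$. Let $\varepsilon_t$ be the $A_{t+1}$-norm of the last term of \eqref{eq:zeta}, and put $r=B/\sqrt d$. For each block, the rounds with $j\in U_t$ number at most $n_j$ and have total $q_t$ at most $1/d$. By Cauchy--Schwarz,
\[
\sum_t\varepsilon_t\le\sum_j\|\delta_j\|\sum_{t:\,j\in U_t}\sqrt{q_t}\le\sum_j\|\delta_j\|\sqrt{n_j/d}\le r .
\]
Hence $\zeta_t$, $\widehat\zeta_t$, and $\zeta_t'$ all have $A_t$-norm at most $r$. The contraction property also gives
\[
\|\widehat\zeta_{t+1}-\zeta_{t+1}\|_{A_{t+1}}\le\|\zeta_t'-\zeta_t\|_{A_t}+\varepsilon_t,
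\]
and both norms here are at most $2r$. The scaling that defines $\zeta_t'$ is the $A_t$-projection onto a ball containing $\zeta_t$. With $\sigma=B/d$, it follows that
\[
\|\widehat\zeta_{t+1}-\zeta_{t+1}\|_{A_{t+1}}^2
\le\|\widehat\zeta_t-\zeta_t\|_{A_t}^2-2\sigma\ip{a_t}{\widehat\zeta_t-\zeta_t}+\sigma^2q_t+4r\varepsilon_t .
\]
Summing from $\widehat\zeta_1=\zeta_1$ bounds the required quantity by $2r^2/\sigma+(\sigma/2)\sum_tq_t\le2B+\Lambda B$.
\end{proof}

These two linear bounds control the local learner with no term quadratic in the offsets.

\begin{lemma}[Local regret]\label{lem:local}
Assume \eqref{eq:budget}. Let $\|\xi\|\le1$, and suppose that $u_t=\xi+\sum_j\chi_{t,j}\delta_j$ lies in $\cW$ in every round. Then the outputs $w_t^{\rm loc}$ of the local learner satisfy
\[
\sum_t\bigl[\ell_t(w_t^{\rm loc})-\ell_t(u_t)\bigr]\le20\Lambda(\bar d+B).
\]
\end{lemma}

\begin{proof}
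Define
\[
x_t=\xi-m_t-\zeta_t-\sum_jM_{t,j}\delta_j,
\qquad
s_t=1-\ip{a_t}{\widehat\zeta_t-\zeta_t}-\sum_j\ip{g_{t,j}}{\widehat\delta_{t,j}-\delta_j}.
\]
The formula for $z_t$ gives
\[
u_t-z_t=x_t+\zeta_t-\widehat\zeta_t+\sum_j(\chi_{t,j}I+M_{t,j})(\delta_j-\widehat\delta_{t,j}),
\]
so $s_t+\ip{a_t}{x_t}=1-\ip{a_t}{z_t-u_t}$. Each block contributes $b_t\ip{g_{t,j}}{\delta_j}$ to $x_{t+1}-x_t$, through $M_j$ if it is marked and through \eqref{eq:zeta} if it is not. Hence
\[
x_{t+1}-x_t=b_t\Bigl(1+\ip{a_t}{m_t-z_t+\zeta_t}+\sum_j\ip{g_{t,j}}{\delta_j}\Bigr)=s_tb_t .
\]
Now use \eqref{eq:identity} and $2\phi(y)=1-(1-y)^2$:
\[
\phi(\ip{a_t}{z_t-u_t})+\tfrac12\|x_{t+1}\|_{A_{t+1}}^2-\tfrac12\|x_t\|_{A_t}^2
=\frac12-\frac{s_t^2}{2(1+q_t)}\le1-s_t+\frac{q_t}2 .
\]
The last step is $s^2/(1+q)\ge2s-(1+q)$. Since $x_1=\xi$, Lemmas~\ref{lem:identity}--\ref{lem:pool} yield
\[
\sum_t\phi(\ip{a_t}{z_t-u_t})\le\frac{\bar d}2+\Lambda\bar d+3+2\Lambda B+(2+\Lambda)B\le5\Lambda(\bar d+B).
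\]
Lemma~\ref{lem:correction} completes the proof.
\end{proof}

\subsubsection{Hierarchical coefficients and packings}
The quality of the hierarchy converts variation on the graph into a bound on coefficients. The coefficients appear only in the analysis, so they may depend on $u$ and $p$.

\begin{lemma}[Expansion of a comparator]\label{lem:coefficients}
Let $u:V\to\cW$ and $p\in[0,1]$. There are points $\bar u_S\in\cW$, one per cluster, with $\bar u_{\{v\}}=u_v$, such that the differences $\delta_S=\bar u_S-\bar u_{S^+}$ satisfy
\[
\sum_{S\ne V}\partial(S)\|\delta_S\|^p\le64\alpha P_p(u).
\]
\end{lemma}

\begin{proof}
The function $\|u_v-u_{v'}\|^p$ obeys the triangle inequality. If demands satisfy \eqref{eq:demands}, route them and apply this inequality along every flow path. This gives $\sum x_{vv'}\|u_v-u_{v'}\|^p\le\alpha P_p(u)$. By linear programming duality, the tree edges $SS^+$ therefore have lengths $y_S\ge0$ such that
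\[
\sum_{S\ne V}\partial(S)y_S\le\alpha P_p(u),
\qquad
\dist(\{v\},\{v'\})\ge\|u_v-u_{v'}\|^p,
\]
where $\dist$ is the tree distance.

We construct a random map $\rep$ from clusters to leaves that fixes the leaves and has $\E\dist(\rep S,\rep S^+)\le64y_S$. Letting $\bar u_S$ be the value of $u$ at $\rep S$, for a suitable outcome, then proves the lemma.

Let $\pi(S)$ be a leaf nearest to $S$, with $\pi(S)=S$ for leaves, and let $L(S)=\dist(S,\pi(S))$. The function $L$ is $1$-Lipschitz. If $L(S)=0$, set $\rep S=\pi(S)$. Draw independent uniform $U,U'\in[0,1)$, and give every other cluster the two labels
\[
k(S)=\lfloor\log_2L(S)+U\rfloor,
\qquad
k'(S)=\bigl\lfloor2^{-k(S)}\dist(V,S)+U'\bigr\rfloor .
\]
Then $L(S)/2<2^{k(S)}\le2L(S)$. Group these clusters into maximal connected subtrees with equal labels. Let $S^*$ be the top of the subtree containing $S$, and set $\rep S=\pi(S^*)$. As $S^*$ is an ancestor of $S$ with the same labels, $\dist(S,S^*)\le2^{k(S)}\le2L(S)$. Thus $L(S^*)\le3L(S)$ and $\dist(S,\rep S)\le5L(S)$.

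Consider a tree edge of length $y$, and let $L$ be the smaller value at its ends. The two representatives are at distance at most $10L+6y$. If $L\le y$, this is at most $16y$. If $L>y$, it is at most $16L$, and it is zero unless the labels differ. The first labels differ with probability at most $\log_2(1+y/L)\le2y/L$. Given that both equal $k$, the second labels differ with probability at most $2^{-k}y\le2y/L$. The expected distance is therefore at most $64y$.
\end{proof}

\begin{lemma}[Exceeding the budget]\label{lem:overspend}
If $P>0$, a packing of cost at most $kP$ has value at most $(2k+1)\Phi_p(P)$.
\end{lemma}

\begin{proof}
Scan the sets, closing a batch as soon as its cost exceeds $P$. At most $k$ batches are closed, and the remainder costs at most $P$. A closed batch without its last set also costs at most $P$, and that last set has value at most $\bar d\le\Phi_p(P)$.
\end{proof}

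\subsection{Proof of Theorem~\ref{thm:upper}}
Every master outputs a convex combination of points of $\cW$, so the learner is proper. Fix $u$ and $p$, write $P=P_p(u)$, and take the expansion of Lemma~\ref{lem:coefficients}. For $S\ne V$, put $\beta_S=\|\delta_S\|\sqrt{\mu(S)}$. Call $S$ \emph{heavy} if $\beta_S>d$ and \emph{light} otherwise. Let $K$ be the number of inclusion-minimal heavy clusters.

\emph{Counting.} Suppose that $P>0$. The minimal heavy clusters are disjoint, as are the light clusters at any one depth. Give each cluster the radius $\|\delta_S\|\le1$. Applying Lemma~\ref{lem:overspend} to the first family, and to each depth separately, gives
\begin{equation}\label{eq:counts}
dK\le(128\alpha+1)\Phi_p(P),
\qquad
\sum_{S\text{ light}}\beta_S\le(128\alpha+h)\Phi_p(P).
\end{equation}
If $P=0$, all $\delta_S$ vanish because the graph is connected, and \eqref{eq:counts} is trivial.

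\emph{Choosing the regions.} Call a region \emph{split} if some heavy cluster is below it. A split region has a minimal heavy cluster below it, so there are $X\le(h+\log_2n)K$ split regions. Call a region \emph{terminal} if it is not split but all its proper prefixes are. The terminal regions partition $V$, and there are at most $X+1$ of them.

Let $R$ be terminal. Let $S_R$ be the smallest cluster whose address is a prefix of $R$, possibly $R$ itself, and put $\xi=\bar u_{S_R}$. For $v$ in $R$, the point $u_v$ equals $\xi$ plus the sum of $\delta_S$ over the clusters below $R$ that contain $v$. Give block $(S,i)$ the offset $\delta_S$ if $2^i\le\mu(S)$, and zero otherwise. Then $u_{v_t}=\xi+\sum_j\chi_{t,j}\delta_j$ on the rounds in $R$. Summing a geometric series,
\[
\sum_j\sqrt{n_j}\|\delta_j\|\le B_R:=4\sum_{S\text{ below }R}\beta_S\le8n\sqrt T .
\]
Some available parameter satisfies $B_R\le B\le2B_R+1$. By Lemma~\ref{lem:local}, that local learner has surrogate regret at most $40\Lambda(\bar d+B_R)$.

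\emph{Summing.} Compare the master of each split region with its child expert, and the master of each terminal region with the local learner just chosen. Each comparison costs $O(\Lambda)$. Every cluster below a terminal region is light, and no cluster is below two of them. By \eqref{eq:two-surrogates} and \eqref{eq:counts},
\[
\gamma\Reg_T(u)\le C\Lambda\Bigl[\bar d(X+1)+\sum_{S\text{ light}}\beta_S\Bigr]\le C'\alpha\Lambda^2\Phi_p(P).
\]

\emph{Running time.} A vertex lies in $O(\Lambda)$ regions, each with $O(\Lambda)$ local learners, and each of these makes one projection. States are created when first used. A block that is neither current nor marked has $M_j=0$ and $g_j=0$, so it needs no work. Each marked block has total leverage above $1/d$, and each round lies in at most $h$ blocks. A local learner therefore marks at most $dh\sum_tq_t=O(d^2\Lambda^2)$ blocks. Each current or marked block takes $O(d^2)$ operations, as does the Sherman--Morrison update of $A^{-1}$. The total is $O(d^4\Lambda^4)$ per round.\qed

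\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Useful lemmas}
The first lemma removes sets too weak to hide a sign. The second builds the hard distribution, and the third explains the exponents in \eqref{eq:line}.

\begin{lemma}[Saturated packings]\label{lem:saturated}
Some packing of cost at most $P$ has value at least $\Phi_p(P)/2$, uses only visited sets, and has radii $r_i=\bar r_i:=\min\{1,d/\sqrt{\mu(S_i)}\}$.
\end{lemma}

\begin{proof}
Fix the sets of an optimal packing and discard the unvisited ones. We may assume $r_i\le\bar r_i$. If $p=0$, raise every nonzero radius to $\bar r_i$. If $p>0$, the value is a convex function of the variables $r_i^p$, which range over a box cut by one halfspace. It is maximized at a vertex, where all but at most one radius equal $0$ or $\bar r_i$. Discard the zero radii and the exceptional set, which loses at most $\bar d$. If $\Phi_p(P)\ge2\bar d$, we are done. Otherwise use the single set $V$, whose value is $\bar d$.
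\end{proof}

\begin{lemma}[Hidden signs on a packing]\label{lem:signs}
There are fixed coordinates $k_t\in[d]$ and a random comparator with $\|u_v\|\le1/2$ and $P_p(u)\le P$ such that the following holds. Given $u$, let $y_t\in\{-1,1\}$ be independent with means $u_{v_t,k_t}$. Then any estimates $X_t$, computed from all the labels and independent randomness, satisfy
\[
\sum_t\E(X_t-u_{v_t,k_t})^2\ge\Phi_p(P)/700 .
\]
\end{lemma}

\begin{proof}
Take the packing of Lemma~\ref{lem:saturated}, and put
\[
\mu_i=\mu(S_i),\qquad d_i=\lfloor\min\{d,\sqrt{\mu_i}\}\rfloor\ge1,\qquad\vartheta_i=\tfrac18\sqrt{d_i/\mu_i}.
\]
On $S_i$, let $u$ be constant, with first $d_i$ coordinates equal to independent uniform signs times $\vartheta_i$ and the rest zero. Let $u=0$ outside the packing. On $S_i$ we have $\|u_v\|=d_i/(8\sqrt{\mu_i})\le r_i/8$. The inequality $\|x-x'\|^p\le\|x\|^p+\|x'\|^p$ then gives $P_p(u)\le\sum_ir_i^p\partial(S_i)\le P$.

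On the visits to $S_i$, let $k_t$ cycle through $1,\dots,d_i$. Elsewhere let $k_t=1$. A sign on $S_i$ affects at most $2\mu_i/d_i$ labels. Condition on all other signs. The two possible laws of each affected label have KL divergence
\[
\vartheta_i\log\frac{1+\vartheta_i}{1-\vartheta_i}\le4\vartheta_i^2,
\]
so the total divergence is at most $1/8$. By Pinsker's inequality, every test of the sign errs with probability at least $3/8$. Each visit to $S_i$ thus contributes at least $3\vartheta_i^2/8$, and the total is at least $\frac3{512}\sum_id_i$. Finally, $\sum_id_i$ is at least half the value of the packing, hence at least $\Phi_p(P)/4$.
\end{proof}

\begin{lemma}[Total radius]\label{lem:holder}
A packing with $\sum_ir_i\le Q$ has value at most $F(Q)$.
\end{lemma}

\begin{proof}
The $i$th term is at most $d^{1/3}r_i^{2/3}\mu(S_i)^{1/3}$ and at most $\sqrt{r_i\mu(S_i)}$. Apply H\"older's inequality to each bound, using $\sum_i\mu(S_i)\le T$.
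\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:denoise}}
Use Lemma~\ref{lem:signs} with $f_t(w)=\frac12(w_{k_t}-y_t)^2$. Given $u$, the label $y_t$ is independent of $w_t$, so
\begin{equation}\label{eq:excess}
\E\Reg_T(u)=\frac12\sum_t\E(w_{t,k_t}-u_{v_t,k_t})^2 .
\end{equation}
This is at least $\Phi_p(P)/1400$. Some outcome of the comparator and labels does at least as well, which proves the theorem.

For the corollary, take $d=p=1$ and visit each vertex once. A saturated packing has radii $|S_i|^{-1/2}$, and its value is its number of sets. Lemma~\ref{lem:saturated} therefore gives $k^*\le\Phi(P)\le2k^*$. The lower bound is Lemma~\ref{lem:signs}. For the upper bound, run \method{} on $[-1/2,1/2]$ with the losses $\frac12(w-y_v)^2$ in any order, and let $\widehat u_v$ be its prediction at $v$. Identity \eqref{eq:excess} holds for any independent labels with these means, so Theorem~\ref{thm:upper} bounds the risk.\qed

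\subsection{Proof of Corollary~\ref{cor:spacetime}}
\emph{Upper bound.} Call a copy of $H$ a slice and a copy of the path a column. Call either one mixed if it meets both $S$ and its complement. Each mixed slice or column contains its own boundary edge of $S$.

Suppose that $\partial(S)<m\le N$. Then some slice and some column are unmixed. Every slice meets every column, so all unmixed ones lie on the same side of the cut. The other side is contained in the intersection of the mixed slices with the mixed columns. Hence $\min\{|S|,T-|S|\}\le\partial(S)^2$.

Now take a packing of cost at most $P$. At most one set has more than $T/2$ vertices, and it contributes at most $\bar d$. The other sets with $\partial(S)<m$ have $\sqrt{|S|}\le\partial(S)$, so they contribute at most $P$. The remaining sets have total radius at most $P/m$ and contribute at most $F(P/m)$ by Lemma~\ref{lem:holder}. The value is also at most $T$.

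\emph{Lower bound.} We know that $\Phi(P)\ge\bar d$. All singletons with radius $\min\{1,P/((\Delta+2)T)\}$ give $\Phi(P)\ge\min\{T,P\}/(\Delta+2)$. For $P>0$, put
\[
Q=P/m,\qquad K_0=\max\{Q,(TQ^2/d^2)^{1/3}\},
\]
so that $F(Q)=Q\sqrt{T/K_0}\le\min\{dK_0,\sqrt{TK_0}\}$. If $K_0<1$, then $F(Q)\le\bar d$. If $K_0>N$, then $F(Q)\le Q\sqrt m\le P$. Otherwise, split the slices into $K=\lceil K_0\rceil$ consecutive groups with at least $T/(2K)$ vertices each. Each group has boundary at most $2m$, so the common radius $Q/(2K)$ is feasible. Its value is at least $\min\{dK,Q\sqrt{T/(8K)}\}\ge F(Q)/4$.

\emph{Special cases.} For $m=1$, note that $P\le F(P)$ when $P\le T$, and $F(P)\ge T$ otherwise. For $m=N=\sqrt T$, we have $F(P/m)=\min\{d^{1/3}P^{2/3},(\sqrt T\,P)^{1/2}\}\le\bar d+P$.\qed

\subsection{Proof of Corollary~\ref{cor:gh}}
If $P=0$, both quantities equal $\bar d$, so assume $P>0$.

\emph{Lower bound.} The term $k=1$ of \eqref{eq:gh} is $\bar d$. For $k\ge2$, delete the $k-1$ lightest tree edges, as in the $k$-cut algorithm of Saran and Vazirani~\cite{SV}. Every graph edge between two of the resulting $k$ parts crosses the cut of a deleted edge. By Theorem~\ref{thm:gomoryhu}, the parts have total boundary at most $2k\kappa_k$. Visit each part at least $T/(2k)$ times and use the radius $\min\{1,P/(2k\kappa_k)\}$. The value is at least a third of the $k$th term of \eqref{eq:gh}.

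\emph{Upper bound.} Fix the visits and a packing of cost at most $P$, and put $L=2\Gamma/P$. The sets with $\sqrt{\mu(S)}\le L\partial(S)$ contribute at most $LP=2\Gamma$. Suppose that $K\ge1$ sets remain. All are visited, so $K\le\min\{n,T\}$. With $k=\lceil K/2\rceil$, they contribute at most
\[
\min\{dK,\sqrt{KT}\}\le2\min\{dk,\sqrt{kT}\}.
\]
It remains to show that $\min\{dk,\sqrt{kT}\}\le\Gamma$, which is clear for $k=1$.

Let $k\ge2$. The $k$ least visited of the remaining sets have $\mu(S)\le T/k$, and hence $\partial(S)<\sqrt{T/k}/L$. Pick one vertex in each. By Theorem~\ref{thm:gomoryhu}, any two of them are separated by a tree edge lighter than $\sqrt{T/k}/L$. There are thus at least $k-1$ such edges, so $\kappa_k<\sqrt{T/k}/L$. The third term in \eqref{eq:gh} then exceeds $LP>\Gamma$, which forces $\min\{dk,\sqrt{kT}\}\le\Gamma$. Therefore $\Phi(P)\le4\Gamma$.

Theorem~\ref{thm:upper} holds for every realized visit sequence and Theorem~\ref{thm:lower} for every fixed one, so the statement about minimax regret follows.\qed

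\end{document}
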